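\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{Maximum-Entropy Dynamic Games Beyond the Linear-Quadratic Case: Existence, Sharp Bounds, and Closed-Form Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehr, Wang, and Schwager showed that a Riccati recursion gives the Entropic Cost Equilibrium (ECE) of a linear-quadratic Gaussian game. We extend this result to games whose costs contain arbitrary measurable terms of subquadratic growth and whose dynamics contain arbitrary measurable terms of sublinear growth. We prove that all such games with a given linear-quadratic part have an ECE if and only if the Riccati recursion is nonsingular. No convexity, continuity, or smallness is assumed. We then find the largest possible distance between an equilibrium and the Riccati policy under a bounded cost perturbation, up to a constant factor, jointly in the size of the perturbation and of the state. At state $s$ with $k$ steps remaining, this distance can grow like $|s|^{1-2^{1-k}}$ for two agents, while it stays bounded for one agent. Finally, for Gaussian collision costs we obtain the non-Gaussian corrections in closed form to every order, with a remainder bound valid for every equilibrium. All results also hold for feedback Nash equilibria of the maximum-entropy game.
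\end{abstract}

\section{Introduction}

This article asks what can be proved about the equilibria of boundedly rational agents when their dynamic game is not linear-quadratic. Mehr, Wang, and Schwager~\cite{mws} model such agents by the Entropic Cost Equilibrium (ECE), in which each agent draws its action from the Gibbs distribution of its expected cost. Their Theorem~2 solves the linear-quadratic Gaussian case: the policies are Gaussian, and a coupled Riccati recursion gives their parameters.

The games that motivate the model are outside this class. A collision penalty already makes the cost nonconvex. Such games are treated in~\cite{mws}, and in later work, by repeated linear-quadratic approximation. This leaves open whether an equilibrium exists, how far it can be from a Gaussian policy, and how to correct that policy.

The main obstacle is specific to games. A single agent is at a stationary point of its cost, so a small change in its policy barely changes its value. An agent is not at a stationary point with respect to the actions of others. A shift in another agent's mean action changes its value at first order, with a coefficient that grows with the state. Bounded perturbations therefore become unbounded after one step of dynamic programming, and the effect compounds. In addition, the action spaces are not compact and best responses can be expansive.

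Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for equilibria to exist under all subquadratic perturbations of a linear-quadratic game (Theorem~\ref{thm:exist}).
\item We bound the distance of every equilibrium from the Riccati policy (Theorem~\ref{thm:upper}). The case of zero perturbation is Theorem~2 of~\cite{mws}, together with uniqueness. One time-invariant two-agent game attains our bound for cost perturbations (Theorem~\ref{thm:lower}).
\item We extend the Riccati recursion to a recursion for corrections of every order, which are in closed form for Gaussian collision costs (Theorem~\ref{thm:expand}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Existence is treated in Section~\ref{sec:exist}, error bounds in Section~\ref{sec:bounds}, and corrections in Section~\ref{sec:expand}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} concludes.

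\section{Related Work}\label{sec:rel}

\subsection{Maximum-Entropy Dynamic Games}
The ECE is a continuous version of the quantal response equilibrium~\cite{mp}. Its linear-quadratic solution in~\cite{mws} joins the single-agent solution~\cite{ziebart} with the classical recursion for feedback Nash equilibria. Our nonsingularity condition is the classical one for that recursion~\cite{bo}. Zaman et al.~\cite{zaman} prove uniqueness in linear-quadratic games under sufficiently strong relative entropy regularization, and Lidard et al.~\cite{lidard} allow reference policies learned from data.

For nonlinear games, the methods in~\cite{mws,lidard,so} solve a sequence of local quadratic models, as in~\cite{ilq}. Liu et al.~\cite{liu} recently proved that each local model is well posed when its linear systems are nonsingular. That guarantee concerns the approximating games. Ours concern exact equilibria of the nonlinear game.

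\subsection{Existence and Stability of Equilibria}
Static entropy-regularized games have been studied on compact spaces~\cite{domingo} and, under regularity and dissipativity assumptions, on Euclidean spaces~\cite{conforti}. Backward induction with measurable selection is standard for Markov games~\cite{rieder}, and we use it too. Mavroforas and Roosta~\cite{mr} give perturbation bounds on unbounded state spaces. They assume compact action sets, bounded rewards, and stability of the selected equilibria.

The closest question to ours is that of Bressan and Nguyen~\cite{bn}. They construct equilibria of nonlinear perturbations of linear-quadratic differential games with a scalar state and no entropy. It is also known that differentiating the other agents' policies causes difficulty: it can make Nash systems ill posed in continuous time~\cite{bs}, and it produces higher derivatives in discrete time~\cite{laine}. Theorems~\ref{thm:upper} and~\ref{thm:lower} quantify this effect in the entropic setting. The obstruction in Theorem~\ref{thm:exist} adapts the resonance argument of Landesman and Lazer~\cite{ll}.

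\section{Preliminaries}\label{sec:prelim}

There are $N\ge1$ agents and $T\ge2$ time steps. At each $t<T$, agent $i$ observes $s_t\in\mathbb{R}^n$ and chooses $a^i_t\in\mathbb{R}^{n_i}$. We write $a=(a^1,\dots,a^N)$ and $B_t=[B^1_t\cdots B^N_t]$. The dynamics and costs are
\begin{align}
s_{t+1}&=A_ts_t+B_ta_t+w_t+d_t(s_t,a_t,w_t),\\
c^i_t(s,a)&=\tfrac12s^\tr Q^i_ts+l^i_t\cdot s+\tfrac12\sum_j(a^j)^\tr R^{ij}_ta^j+r^i_t(s,a).
\end{align}
The terminal cost $c^i_T$ has no action terms. We assume $Q^i_t\succeq0$, $R^{ij}_t\succeq0$, and $R^{ii}_t\succ0$. The functions $r^i_t$ and $d_t$ are Borel. The noises $w_t$ are independent and centered, with finite $T$th moments. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^T$ norm over $w_t$. The game with $r=0$ and $d=0$ is denoted by $G_0$, and $(r,d)$ is called a perturbation of $G_0$.

\begin{definition}
Let $\theta\in[0,1]$. A family of Borel densities $\pi^i_t(\cdot|s)$ with finite second moments is a \emph{$\theta$-equilibrium} if, with $V^i_T=c^i_T$, for all $i$, $s$, and $t<T$,
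\begin{align}
q^i_t(s,a)&=c^i_t(s,a)+\Ex[V^i_{t+1}(s_{t+1})\mid s,a],\label{eq:q}\\
\pi^i_t(a^i|s)&\propto\exp\big(-\Ex_{\pi^{-i}_t}q^i_t(s,a)\big),\\
V^i_t(s)&=\Ex_{\pi_t}q^i_t(s,a)-\theta\,\mathcal H(\pi^i_t(\cdot|s)).\label{eq:V}
\end{align}
Here $\pi_t$ is the product of all agents' densities, $\pi^{-i}_t$ omits agent $i$, $\mathcal H$ is differential entropy, and all integrals must converge absolutely.
\end{definition}

For $\theta=0$ this is the ECE of~\cite[Definition~2]{mws}. For $\theta=1$, by the Gibbs variational principle, it is a feedback Nash equilibrium of the game in which each agent's entropy is subtracted from its cost. Theorem~1 of~\cite{mws} identifies the two, by an argument in which the Q function includes future entropies. They do agree in the nonsingular linear-quadratic case, but Section~\ref{sec:example} shows that they can differ outside it. We therefore treat all $\theta$ together.

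We next recall the Riccati recursion. Start from $Z^i_T=Q^i_T$ and $\xi^i_T=l^i_T$, and define a block matrix and a block vector by
\[
M^{ij}_t=\mathbf 1_{i=j}R^{ii}_t+(B^i_t)^\tr Z^i_{t+1}B^j_t,\qquad
e^i_t(s)=(B^i_t)^\tr(Z^i_{t+1}A_ts+\xi^i_{t+1}).
\]
If $M_t$ is invertible, put $\mu_t(s)=-M_t^{-1}e_t(s)=-P_ts-\alpha_t$ and $F_t=A_t-B_tP_t$, and continue with
\begin{align*}
Z^i_t&=Q^i_t+F_t^\tr Z^i_{t+1}F_t+\sum_j(P^j_t)^\tr R^{ij}_tP^j_t,\\
\xi^i_t&=l^i_t+F_t^\tr(\xi^i_{t+1}-Z^i_{t+1}B_t\alpha_t)+\sum_j(P^j_t)^\tr R^{ij}_t\alpha^j_t.
\end{align*}
By induction $Z^i_t\succeq0$, so $H^i_t:=M^{ii}_t\succ0$.

\begin{definition}
The game $G_0$ is \emph{regular} if $M_{T-1},\dots,M_1$ are invertible. Its \emph{Riccati policies} are $\nu^i_t(\cdot|s)=\mathcal N(\mu^i_t(s),(H^i_t)^{-1})$.
\end{definition}

Let $q^{0,i}_t$ and $V^{0,i}_t$ be the functions~\eqref{eq:q} and~\eqref{eq:V} for the policies $\nu$ in $G_0$. Substitution gives $V^{0,i}_t(s)=\frac12s^\tr Z^i_ts+\xi^i_t\cdot s+\text{const}$. In the centered action $x=a-\mu_t(s)$,
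\begin{equation}\label{eq:q0}
q^{0,i}_t(s,a)=q^{0,i}_t(s,\mu_t(s))+g^i_t(s)\cdot x+\tfrac12x^\tr K^i_tx,
\end{equation}
where $K^i_t=\operatorname{diag}_j(R^{ij}_t)+B_t^\tr Z^i_{t+1}B_t$. The $i$th block row of $K^i_t$ is that of $M_t$. The $i$th block of the gradient $g^i_t(s)$ vanishes, by the choice of $\mu_t$. Both $\mu_t$ and $g^i_t$ are linear in $(s,l)$.

For a perturbed game, put $U^i_t=V^i_t-V^{0,i}_t$ and $u^i_t=q^i_t-q^{0,i}_t$. Then $U^i_T=r^i_T$ and, with $y=A_ts+B_ta$,
\begin{equation}\label{eq:u}
u^i_t=r^i_t+\Ex\big[d_t\cdot\big(Z^i_{t+1}(y+w_t+\tfrac12d_t)+\xi^i_{t+1}\big)\big]+\Ex\,U^i_{t+1}(y+w_t+d_t).
\end{equation}

We measure errors by $D(\pi,\nu)=W_2(\pi,\nu)+\sqrt{\KL(\pi\|\nu)}$, where $W_2$ is the quadratic Wasserstein distance. In particular, $D$ bounds the difference of the means. Talagrand's inequality~\cite{tal} states that if $\nu$ is Gaussian with inverse covariance at least $hI$, then
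\begin{equation}\label{eq:tal}
W_2(\pi,\nu)^2\le(2/h)\,\KL(\pi\|\nu).
\end{equation}
Throughout, $\psi(E)=\min\{E,\sqrt E\}$.

\section{Existence of Entropic Cost Equilibria}\label{sec:exist}

We begin with one time step and one state, which we drop from the notation. By~\eqref{eq:q0}, agent $i$ has cost
\[
q^i(x)=g^i\cdot x+\tfrac12x^\tr K^ix+u^i(x)
\]
up to a constant, and $\nu^i=\mathcal N(0,(H^i)^{-1})$. A \emph{stage equilibrium} is a product density $\pi$ with finite second moment such that $\pi^i\propto\exp(-\Ex_{\pi^{-i}}q^i)$ for all $i$. Let $m$ be its mean and let $\ell^i=\log(\pi^i/\nu^i)$. Since $-\mathcal H(\pi^i)=\Ex_\pi[\ell^i+\log\nu^i]$, the change in the value~\eqref{eq:V} is
\begin{equation}\label{eq:U}
U^i=g^i\cdot m+\tfrac12(\Ex_\pi-\Ex_\nu)\big[x^\tr K^ix-\theta(x^i)^\tr H^ix^i\big]+\Ex_\pi[u^i+\theta\ell^i].
\end{equation}

\begin{lemma}\label{lem:stage}
Let $M$ be invertible. There are $\eta,C>0$, depending only on $T$ and the $K^i$, with $\Ex_\nu e^{5\eta|x|^2}<\infty$, such that the following hold whenever $E\ge0$ and the $u^i$ are Borel with $|u^i(x)|\le\eta|x|^2+E$.
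\begin{enumerate}
\item[(a)] A stage equilibrium exists. If the $u^i$ are jointly Borel in $x$ and a parameter, with the same $E$, its densities can be chosen jointly Borel.
\item[(b)] Every stage equilibrium satisfies
\[
D(\pi,\nu)^2+\Ex_\pi|u^i|+|U^i-g^i\cdot m|\le C(1+E),\qquad
|\ell^i|\le2\eta|x^i|^2+C(1+E).
\]
\item[(c)] If also $|u^i(x)|\le E(1+|x|)^T$ for all $i$, every stage equilibrium satisfies
\[
D(\pi,\nu)\le C\psi(E),\qquad
\Ex_\pi|u^i|+|U^i-g^i\cdot m|\le CE,\qquad
|\ell^i|\le CE(1+|x^i|)^T.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stage}.
\end{proof}

The proof solves for the locations of the densities with $M^{-1}$ and applies a fixed point theorem only to their shapes. For this reason the coupling between the agents may be strong.

\begin{definition}
A function $f$ is \emph{subquadratic} if for every $\kappa>0$ there is $C_\kappa$ with $|f(z)|\le\kappa|z|^2+C_\kappa$ for all $z$. A perturbation is subquadratic if all $r^i_t$ and $\|d_t\|^2$ are subquadratic functions of $(s,a)$.
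\end{definition}

\begin{theorem}\label{thm:exist}
For each $\theta\in[0,1]$ the following are equivalent.
\begin{enumerate}
\item[(i)] The game $G_0$ is regular.
\item[(ii)] Every subquadratic perturbation of $G_0$ has a $\theta$-equilibrium.
\item[(iii)] For some $\varepsilon>0$, every perturbation with $d=0$ and smooth $r^i_t$ bounded by $\varepsilon$ has a $\theta$-equilibrium.
\end{enumerate}
When they hold, every $\theta$-equilibrium in (ii) satisfies $D(\pi_t(\cdot|s),\nu_t(\cdot|s))=o(|s|)$ as $|s|\to\infty$. If all $Q^i_t$ vanish, then $G_0$ is regular and the condition on $d$ in (ii) can be weakened to $\|d_t\|\le C(1+|s|+|a|)$.
\end{theorem}

\begin{proof}
Assume (i). We construct the policies backward in time and show that $U^i_t$ is Borel and subquadratic. This holds at time $T$. Suppose it holds at $t+1$. The last term of~\eqref{eq:u} is subquadratic because $\|y+w_t+d_t\|\le C(1+|s|+|a|)$. The middle term is bounded by $C(1+|s|+|a|)\|d_t\|$, so it is subquadratic too. If all $Q^i_t$ vanish, then all $Z^i_t$ vanish and $M_t=\operatorname{diag}_i(R^{ii}_t)$. The middle term is then bounded by $C\|d_t\|$, and linear growth of $\|d_t\|$ suffices.

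Thus $u^i_t$ is subquadratic. Since $\mu_t$ is affine, for every $\kappa>0$ we have
\[
|u^i_t(s,\mu_t(s)+x)|\le\eta|x|^2+E(s),\qquad E(s)=\kappa|s|^2+C_\kappa.
\]
Lemma~\ref{lem:stage}(a), applied on each shell $j\le|s|<j+1$, gives Borel policies at time $t$. For any choice of stage equilibria, part (b) gives
\[
D\le C\sqrt{1+E(s)},\qquad |U^i_t(s)|\le C(1+|s|)\sqrt{1+E(s)}+C(1+E(s)),
\]
with $C$ independent of $\kappa$. Hence $D=o(|s|)$ and $U^i_t$ is subquadratic. This proves (ii) and the two additional assertions. Clearly (ii) implies (iii).

Now suppose that (i) fails, and let $M_t$ be the first singular matrix met by the backward recursion. Choose $\zeta\ne0$ with $\zeta^\tr M_t=0$, and choose its sign so that $\zeta\cdot e_t(0)\ge0$. Given $\varepsilon>0$, perturb only the costs at time $t$, by $r^i_t=\varepsilon\tanh(\zeta^i\cdot a^i)$. Suppose a $\theta$-equilibrium exists. Lemma~\ref{lem:stage}(c) with $E=0$, applied at the later times, gives $V^i_{t+1}=V^{0,i}_{t+1}$. The density $\pi^i_t(\cdot|s)$ is smooth with Gaussian tails, so the gradient of its logarithm has mean zero. If $\bar a$ is the mean joint action, this says
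\[
(M_t\bar a)^i+e^i_t(s)+\varepsilon\zeta^i\,\Ex\operatorname{sech}^2(\zeta^i\cdot a^i)=0.
\]
Taking inner products with $\zeta^i$ and summing gives
\[
\zeta\cdot e_t(s)+\varepsilon\sum_i|\zeta^i|^2\,\Ex\operatorname{sech}^2(\zeta^i\cdot a^i)=0.
\]
This is impossible at every state with $\zeta\cdot e_t(s)\ge0$, including $s=0$. So (iii) fails.
\end{proof}

\begin{remark}
Regularity is generic, since each $\det M_t$ is a rational function of the data that is nonzero at $B=0$. It is not automatic. Take $N=T=n=2$, $B_1=I$, $R^{ii}_1=1$, $Q^1_2=(1,2)^\tr(1,2)$, and $Q^2_2=(2,1)^\tr(2,1)$. Then every entry of $M_1$ equals $2$. The last assertion of Theorem~\ref{thm:exist} covers all dynamics of linear growth, such as unicycle models, when the state costs are subquadratic.
\end{remark}

\section{Accuracy of the Riccati Policies}\label{sec:bounds}

\subsection{A Bound for All Equilibria}
Suppose that $|r^i_t|\le\varepsilon$ and $\|d_t\|\le\delta$ everywhere. Neither number needs to be small. Define
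\[
\rho(s)=1+|s|+\max_{i,t}|l^i_t|+\max_t\|w_t\|+\delta
\]
and, for $\rho\ge0$,
\[
\omega_1(\rho)=\varepsilon+\delta\rho,\qquad
\omega_{k+1}(\rho)=\omega_k(\rho)+\rho\,\psi(\omega_k(\rho)).
\]

\begin{theorem}\label{thm:upper}
Let $G_0$ be regular. There is a constant $C$, depending only on $T$ and the matrices $A_t,B_t,Q^i_t,R^{ij}_t$, such that every $\theta$-equilibrium satisfies, for all $s$ and $t<T$,
\begin{equation}\label{eq:main}
D(\pi_t(\cdot|s),\nu_t(\cdot|s))\le C\psi(\omega_k(\rho)),\qquad |U^i_t(s)|\le C\omega_{k+1}(\rho),
\end{equation}
where $k=T-t$ and $\rho=\rho(s)$. If $\delta=0$ and $\varepsilon\le\rho^2$, then
\begin{equation}\label{eq:Delta}
D(\pi_t(\cdot|s),\nu_t(\cdot|s))\le C\Delta_k(\varepsilon,\rho),\qquad
\Delta_k(\varepsilon,\rho):=\rho\min_{0\le j\le k}\big(\varepsilon\rho^{\,j-2}\big)^{2^{j-k}}.
\end{equation}
If all agents have the same costs in $G_0$, in particular if $N=1$, then~\eqref{eq:main} holds with $\omega_1$ in place of $\omega_k$ and $\omega_{k+1}$.
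\end{theorem}

\begin{proof}
The function $\omega_k(\rho)$ is nondecreasing in $k$ and $\rho$. For $k\le T$, $b\ge1$, and $\kappa>0$,
\begin{equation}\label{eq:omega}
\omega_k(b\rho)\le b^k\omega_k(\rho),\qquad
\omega_k(\rho)\le\kappa\rho^2+C_\kappa(\varepsilon+\delta^2).
\end{equation}
Both follow by induction on $k$. The first uses $\psi(bE)\le b\psi(E)$. The second uses $\omega_{k+1}\le\frac\kappa2\rho^2+(1+\frac1{2\kappa})\omega_k$ and the hypothesis for a smaller $\kappa$.

We have $|U^i_T|\le\omega_1$. Suppose that $|U^i_{t+1}(s')|\le C\omega_k(\rho(s'))$ for all $s'$. Fix $s$, let $a=\mu_t(s)+x$, and put $\hat\rho=\rho+|x|$. Then $\|\rho(s_{t+1})\|\le C\hat\rho$, so
\[
\Ex\,\omega_k(\rho(s_{t+1}))\le\omega_k(\hat\rho)\,\Ex\big(1+\rho(s_{t+1})/\hat\rho\big)^k\le C\omega_k(\hat\rho).
\]
The first two terms of~\eqref{eq:u} are bounded by $\varepsilon+C\delta\hat\rho$. Hence $|u^i_t|\le C\omega_k(\hat\rho)$. Since $\rho\ge1$ and $\varepsilon+\delta^2\le\omega_k(\rho)$, \eqref{eq:omega} gives
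\begin{align*}
\omega_k(\hat\rho)&\le\omega_k(\rho)(1+|x|)^T,\\
\omega_k(\hat\rho)&\le\omega_k(2\rho)+\omega_k(2|x|)\le4\kappa|x|^2+(2^k+C_\kappa)\omega_k(\rho).
\end{align*}
For a sufficiently small fixed $\kappa$, Lemma~\ref{lem:stage}(c) therefore applies with $E=C\omega_k(\rho)$. It gives the first bound in~\eqref{eq:main}. Since $|g^i_t|\le C\rho$ and $|m|\le D$, it also gives $|U^i_t|\le C(\rho\psi(\omega_k)+\omega_k)$, which closes the induction.

If the costs in $G_0$ are identical, then $g^i_t$ does not depend on $i$, so all its blocks vanish. The term $\rho\psi(\omega_k)$ is then absent, and the induction runs with $\omega_1$ throughout.

To prove~\eqref{eq:Delta}, define
\begin{equation}\label{eq:Ek}
E_1=\varepsilon,\qquad E_{k+1}=\rho\,\psi(E_k).
\end{equation}
For $\varepsilon\le\rho^2$ we have $E_k\le E_{k+1}\le\rho^2$, and induction gives $\omega_k(\rho)\le CE_k$. It remains to show that $\psi(E_k)=\Delta_k(\varepsilon,\rho)$. The maps $E\mapsto\rho E$ and $E\mapsto\rho\sqrt E$ are increasing, so $E_{k+1}$ is the smallest of their $k$-fold compositions evaluated at $\varepsilon$. Applying the first map and then the second gives $\rho^{3/2}\sqrt E$, while the other order gives $\rho^2\sqrt E$. So the minimum is attained by applying the first map $j$ times and then the second $k-j$ times. The second map replaces $E/\rho^2$ by its square root. Hence $E_{k+1}=\rho\Delta_k(\varepsilon,\rho)$, as required.
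\end{proof}

For $\varepsilon=\delta=0$, the Riccati policies are thus the unique $\theta$-equilibrium of a regular game. This recovers~\cite[Theorem~2]{mws}. In general, any ECE and any maximum-entropy Nash equilibrium are within $2C\psi(\omega_k)$ of each other in $W_2$, which is a quantitative form of~\cite[Theorem~1]{mws}.

\subsection{A Two-Agent Game Attaining the Bound}
For fixed $\varepsilon>0$ and large $\rho$, the bound $\Delta_k$ is of order $\rho^{1-2^{1-k}}$. The successive orders are $1,\rho^{1/2},\rho^{3/4},\dots$. We now show that this growth occurs, as do all the other regimes of~\eqref{eq:Delta}.

Consider two agents with scalar actions and state $s=(y_1,y_2,z_1,z_2,\lambda)$. For $\{i,j\}=\{1,2\}$, the next state and the costs are
\begin{equation}\label{eq:example}
\begin{gathered}
y_i'=y_j+a^j-\lambda+w^i,\qquad z_i'=a^i-2\lambda,\qquad\lambda'=\lambda,\\
c^i_t=\tfrac14z_i^2+\tfrac14(a^i)^2+\tfrac12(a^j)^2,\qquad c^i_T=\tfrac14z_i^2,
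\end{gathered}
\end{equation}
where $w^1,w^2$ are independent standard normal variables. The only perturbation is $r^1_T=-\varepsilon\exp(-y_2^2)$.

\begin{theorem}\label{thm:lower}
The game~\eqref{eq:example} is regular, and the perturbed game has a unique $\theta$-equilibrium. There are $c,\lambda_0>0$, depending only on $T$, with the following property. For all $\theta\in[0,1]$, $\varepsilon>0$, $\lambda\ge\lambda_0(1+\sqrt\varepsilon)$, and $t=T-k$ with $1\le k<T$, there is a state with $\lambda\le|s|\le2\lambda$ at which
\[
\big|\Ex_{\pi_t(\cdot|s)}[a]-\mu_t(s)\big|\ge c\,\Delta_k(\varepsilon,\rho(s)).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Suppose the agents have a common temperature $\gamma$ in place of $1$. Dividing states and actions by $\sqrt\gamma$ and costs by $\gamma$ restores unit temperature and leaves the matrices unchanged. Let $\delta=0$, $\rho_\gamma=\rho(s)-1+\sqrt\gamma$, and $\varepsilon\le\rho_\gamma^2$. The terms $j=k$ and $j=0$ of~\eqref{eq:Delta} give
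\[
W_2(\pi_t,\nu_t)\le C\min\Big\{\varepsilon\rho_\gamma^{\,k-1}\gamma^{-k/2},\ \rho_\gamma(\varepsilon/\rho_\gamma^2)^{2^{-k}}\Big\}.
\]
At fixed temperature the error is linear in $\varepsilon$. Uniformly in $\gamma\le1$, it is of order at most $\varepsilon^{2^{-k}}$ on bounded sets of states. This exponent is optimal: take Theorem~\ref{thm:lower} with a perturbation of size $1$ and rescale it, including the noise, to temperature $\gamma=\varepsilon$. For a single agent the bound holds with exponent $1/2$ for every $k$.
\end{remark}

\section{Solving for Non-Gaussian ECE Policies}\label{sec:expand}

We now correct the Riccati policies. Let $\mathcal G$ be the set of finite sums of functions $P(z)\exp(-|Lz+b|^2)$, where $P$ is a polynomial and the matrix $L$ may be singular or zero. It contains Gaussian penalties on the distance between two agents. It is closed under products and affine substitutions. Completing the square shows that it is also closed under integration of some of the variables against a fixed Gaussian law, and gives the integral explicitly.

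\begin{theorem}\label{thm:expand}
Let $G_0$ be regular with Gaussian noise, and fix $\theta$. Consider the perturbations $(\varepsilon r,0)$, $0<\varepsilon\le1$, where the $r^i_t$ are fixed bounded Borel functions. There are polynomially bounded functions $\ell^i_{t,j}(s,a^i)$, $j\ge1$, with the following property. For every $p\ge1$ there are constants $C,b$ such that, for all $\varepsilon$, every $\theta$-equilibrium satisfies
\[
\Big|\log\frac{\pi^i_t(a^i|s)}{\nu^i_t(a^i|s)}-\sum_{j=1}^p\varepsilon^j\ell^i_{t,j}(s,a^i)\Big|\le C\varepsilon^{p+1}(1+|s|+|a^i|)^b
\]
for all $s$ and $a^i$. If all $r^i_t$ belong to $\mathcal G$, so does each $\ell^i_{t,j}$. It is then computed by finitely many Gaussian integrals and linear solves with the matrices $M_t,\dots,M_{T-1}$.
\end{theorem}

\begin{proof}
We first derive the recursion. Fix $t$ and $s$, and put $\Psi(z)=e^z-1-z$ and $\bar u^i=\Ex_{\pi^{-i}}u^i$. Every stage equilibrium satisfies
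\begin{align}
\bar u^i&=\Ex_{\nu^{-i}}\Big[u^i\exp\sum_{j\ne i}\ell^j\Big],\label{eq:r1}\\
(Mm)^i&=H^i\,\Ex_\nu\big[x^i(\Psi(\ell^i)-\bar u^i)\big],\label{eq:r2}\\
\ell^i&=-x^i\cdot\sum_{j\ne i}M^{ij}m^j-\bar u^i+\Ex_\nu[\bar u^i-\Psi(\ell^i)].\label{eq:r3}
\end{align}
The first identity is a change of measure. The Gibbs condition gives~\eqref{eq:r3} up to a constant, which is fixed by $\Ex_\nu e^{\ell^i}=1$. Inserting~\eqref{eq:r3} into $m^i=\Ex_\nu[x^i(\ell^i+\Psi(\ell^i))]$ gives~\eqref{eq:r2}. We show that matching powers of $\varepsilon$ in these identities and in~\eqref{eq:u} and~\eqref{eq:U} determines the coefficients.

Write $f=O_p$ if $|f|\le C\varepsilon^p(1+|s|+|x|)^b$ for some $C,b$ independent of $\varepsilon$ and of the equilibrium. A \emph{$p$-expansion} is a representation $f=\sum_{j=1}^p\varepsilon^jf_j+O_{p+1}$, where the $f_j$ are polynomially bounded Borel functions independent of $\varepsilon$ and of the equilibrium. Thus having a $0$-expansion means $f=O_1$. Expansions are preserved by affine substitution, multiplication by a polynomial, and Gaussian integration. A product of two or more functions with $(p-1)$-expansions has a $p$-expansion.

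The proof of Theorem~\ref{thm:upper} applies Lemma~\ref{lem:stage}(c) with $E\le C\varepsilon\rho^T$. Hence $u^i,\ell^i,m,U^i$ are $O_1$. It suffices to establish their expansions where $\varepsilon\rho^T\le1$. Elsewhere $1\le(\varepsilon\rho^T)^{p+1}$, so any polynomially bounded remainder is $O_{p+1}$ there.

Where $\varepsilon\rho^T\le1$, Lemma~\ref{lem:stage}(b) gives $|\ell^j|\le2\eta|x^j|^2+C$. Let $f$ be a sum of distinct $\ell^j$. Replacing $e^f$ by its Taylor polynomial of degree $p$ causes an error of at most $|f|^{p+1}e^{|f|}$. After multiplication by an $O_0$ function and integration against the corresponding $\nu^j$, this error is $O_{p+1}$. We may therefore make this replacement in~\eqref{eq:r1}--\eqref{eq:r3}, and in~\eqref{eq:U} after writing $\pi=\nu\exp\sum_j\ell^j$.

Now induct backward on $t$. Suppose that the $U^i_{t+1}$ have expansions of every order, as $U^i_T=\varepsilon r^i_T$ does. By~\eqref{eq:u}, so do the $u^i_t$. Suppose also that all $\ell^j$ have $(p-1)$-expansions, which is true for $p=1$. On the right sides of~\eqref{eq:r1}--\eqref{eq:r3}, each $\ell^j$ occurs only in products with at least one more factor $\ell^{j'}$ or $u^i$. The three identities therefore give $p$-expansions of $\bar u^i$, then of $m$, and then of $\ell^i$. By induction on $p$ these exist to every order, and~\eqref{eq:U} gives the same for $U^i_t$. Each operation on the coefficients preserves $\mathcal G$.
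\end{proof}

\section{Example}\label{sec:example}

Let $N=n=1$ and $T=3$, with dynamics $s'=s+a+w$, standard normal noise, running cost $\frac12a^2$, and terminal cost $\varepsilon e^{-s^2}$. With one agent the $\theta$-equilibrium is unique. Let
\[
f_\tau(s)=(1+2\tau)^{-1/2}e^{-s^2/(1+2\tau)}
\]
be the convolution of $e^{-s^2}$ with $\mathcal N(0,\tau)$. At $t=2$ we have $u=\varepsilon f_1(s+a)$ and $\ell=-\varepsilon(f_1(s+a)-f_2(s))+O_2$. Since $\Ex_\nu[(a^2-1)f_1(s+a)]=f_2''(s)$, \eqref{eq:U} gives $U_2=\varepsilon(f_2-\frac{1-\theta}2f_2'')+O_2$. Hence, up to a term independent of $a$,
\[
\log\pi_1(a|s)=-\tfrac12a^2-\varepsilon\Big(f_3-\frac{1-\theta}2f_3''\Big)(s+a)+O_2.
\]
The function $f_3''$ is not constant, so the ECE and the maximum-entropy optimum differ for all small $\varepsilon>0$.

The correction is also bounded and nonconstant, so one of its third finite differences in $a$ is nonzero. Third differences of a Gaussian log-density vanish. At a fixed state, every Gaussian policy therefore has a log-density error of at least $c\varepsilon$ at one of four fixed actions, for small $\varepsilon$. This includes the output of Algorithm~1 in~\cite{mws}. The error of the expansion in Theorem~\ref{thm:expand} at those actions is $O(\varepsilon^{p+1})$.

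\section{Conclusion}\label{sec:concl}

The Riccati recursion governs many games that are not linear-quadratic. Its nonsingularity decides whether all subquadratic perturbations have equilibria. Its policies approximate every equilibrium, at a rate that is optimal for bounded cost perturbations. Its matrices also generate the non-Gaussian corrections of every order.

\emph{Limitations and Future Work:} Our constants depend on the horizon. We do not prove uniqueness for general perturbed games, or convergence of the series in Theorem~\ref{thm:expand}. Sharpness is shown in the worst case over games and only for $\delta=0$. Games that combine quadratic state costs with dynamics that are not asymptotically linear are not covered. Since Theorem~\ref{thm:expand} approximates the log-likelihood of an observed action, it may also be useful for the inverse problem.

\appendices
\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

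Let $H=\operatorname{diag}_i(H^i)$, let $h$ be its least eigenvalue, and let $0<\eta\le h/16$. Then $\Ex_\nu e^{5\eta|x|^2}<\infty$. The constants $C_1,C_2$ below do not depend on $\eta$.

\emph{A fixed point formulation.} Let $p$ be a product density with mean $z$ and finite second moment $S$. Define
\[
b=M^{-1}Hz-z,\qquad\pi^i=p^i(\cdot-b^i),\qquad\bar u^i=\Ex_{\pi^{-i}}u^i.
\]
The mean of $\pi$ is $m=M^{-1}Hz$. The map $p\mapsto\pi$ is a bijection of product densities with finite second moment, since $z=H^{-1}Mm$ and $b=m-z$ can be recovered from $\pi$. Moreover $\sum_{j\ne i}M^{ij}m^j=H^i(z^i-m^i)=-H^ib^i$. The Gibbs response of agent $i$ to $\pi$ is therefore $\Phi(p)^i(\cdot-b^i)$, where
\[
\Phi(p)^i(y)\propto\nu^i(y)\exp\big(-\bar u^i(y+b^i)\big).
\]
So stage equilibria correspond exactly to fixed points of $\Phi$.

Since $|b|^2$ and $\Ex_\pi|x|^2$ are bounded by a constant times $S$,
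\begin{equation}\label{eq:ubar}
|\bar u^i(y+b^i)|\le2\eta|y|^2+\Lambda(S),\qquad\Lambda(S)=E+C_1\eta S.
\end{equation}
Thus $\Phi(p)$ is well defined. By Jensen's inequality, the normalizing constant is at least $e^{-\Lambda(S)-C_1}$ if $C_1$ is large enough. Hence
\begin{equation}\label{eq:env}
\Phi(p)^i(y)\le\exp\big(2\Lambda(S)+C_1+2\eta|y|^2\big)\nu^i(y).
\end{equation}
The second moment $\tilde S^i$ of $\Phi(p)^i$ is therefore finite, and $\KL(\Phi(p)^i\|\nu^i)\le2\Lambda(S)+C_1+2\eta\tilde S^i$. By~\eqref{eq:tal},
\[
\tilde S^i\le2\Ex_{\nu^i}|y|^2+\frac4h\big(2\Lambda(S)+C_1+2\eta\tilde S^i\big).
\]
As $8\eta/h\le1/2$, we obtain $\tilde S:=\sum_i\tilde S^i\le C_2(1+E+\eta S)$, where we may take $C_2\ge\Ex_\nu|x|^2$. Now fix $\eta=\min\{h/16,1/(2C_2)\}$ and put $S_0=2C_2(1+E)$. Then
\begin{equation}\label{eq:half}
\tilde S\le(S_0+S)/2.
\end{equation}

\emph{Part (a).} Let $\mathcal K$ be the set of tuples of densities $(p^i)$ with $S\le S_0$ in which each $p^i$ is bounded by the right side of~\eqref{eq:env} evaluated at $S_0$. This set contains $(\nu^i)$ and is convex and bounded in the product of the $L^2$ spaces. It is closed, because the Gaussian envelope preserves masses and moments under limits. It is therefore weakly compact and metrizable. By~\eqref{eq:env} and~\eqref{eq:half}, $\Phi$ maps $\mathcal K$ into itself.

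To check continuity, let $p_k\to p$ weakly in $\mathcal K$. The envelope gives $z_k\to z$ and so $b_k\to b$. Translation is strongly continuous in $L^2$, so $\pi^j_k\to\pi^j$ weakly, again under a common Gaussian envelope. Testing against product functions shows that $\pi^{-i}_k\to\pi^{-i}$ weakly in $L^2$. For fixed $x^i$, the function $u^i(x^i,\cdot)$ is square integrable on balls, and its integrals outside large balls are uniformly small. Hence $\bar u^i_k\to\bar u^i$ pointwise. By~\eqref{eq:ubar} and dominated convergence, $\nu^i(\cdot-b^i_k)e^{-\bar u^i_k}$ converges in $L^1$ and $L^2$. Normalizing and translating back gives $\Phi(p_k)\to\Phi(p)$.

By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex Hausdorff space has a fixed point. This gives a stage equilibrium.

If $u$ depends on a parameter $s$, Fubini's theorem shows that $\Phi(s,p)$ is Borel in $s$. For a metric on $\mathcal K$, the function $\operatorname{dist}(\Phi(s,p),p)$ is thus Borel in $s$, is continuous in $p$, and has a zero for each $s$. By Filippov's theorem~\cite[Theorem~18.17]{ab}, such a function on a compact metric space has a Borel selection of zeros $p(s)$. The corresponding $\pi^i$ are Borel kernels, so their Gibbs densities are jointly Borel.

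\emph{Part (b).} By~\eqref{eq:half}, every fixed point has $S\le S_0$. So $|b|^2$, $\Ex_\pi|x|^2$, and $\Ex_\pi|u^i|$ are at most $C(1+E)$. We have
\[
\ell^i=f^i-\log\Ex_\nu e^{f^i},\qquad f^i=x^i\cdot H^ib^i-\bar u^i(x^i).
\]
Each of the two terms of $f^i$ is bounded in absolute value by $\eta|x^i|^2+C(1+E)$. Hence $|\log\Ex_\nu e^{f^i}|\le C(1+E)$, and the bound on $\ell^i$ follows. Then $\KL(\pi\|\nu)=\sum_i\Ex_\pi\ell^i\le C(1+E)$, and~\eqref{eq:tal} bounds $W_2$. Under an optimal coupling, the expectations of a fixed quadratic form under $\pi$ and $\nu$ differ by at most $C(W_2+W_2^2)$. So~\eqref{eq:U} gives
\begin{equation}\label{eq:Ubound}
|U^i-g^i\cdot m|\le C(D+D^2)+\Ex_\pi|u^i|,
\end{equation}
which completes (b).

\emph{Part (c).} For $E\ge1$ this follows from (b), since $T\ge2$. Let $E<1$. By (b), $\pi^i\le Ce^{2\eta|x^i|^2}\nu^i$, so the $T$th moment of $\pi$ is bounded. Therefore $\Ex_\pi|u^i|\le CE$ and $|\bar u^i|\le CE(1+|x^i|)^T$. At a fixed point,
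\[
z^i=\frac{\Ex_{\nu^i}\big[y\,(e^{-\bar u^i(y+b^i)}-1)\big]}{\Ex_{\nu^i}e^{-\bar u^i(y+b^i)}}.
\]
Here $b$ is bounded and the denominator is bounded below. The inequality $|e^v-1|\le|v|e^{|v|}$ and~\eqref{eq:ubar} give $|z|\le CE$, and so $|b|\le CE$. It follows that $|f^i|\le CE(1+|x^i|)^T$. The same inequality gives $|\Ex_\nu e^{f^i}-1|\le CE$. Since $\Ex_\nu e^{f^i}$ is bounded below, the bound on $\ell^i$ follows. Finally,
\[
\KL(\pi^i\|\nu^i)\le\Ex_\nu(e^{\ell^i}-1)^2\le\Ex_\nu\big[(\ell^i)^2e^{2|\ell^i|}\big]\le CE^2.
\]
Now~\eqref{eq:tal} and~\eqref{eq:Ubound} complete the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The idea is that a well in one agent's cost shifts its mean action. This shift, multiplied by $\lambda$, is a deeper well for the other agent one step earlier. Below, $c$ and $C$ denote positive constants that depend only on $T$.

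\emph{The equilibrium.} Since $\frac14a^2+\frac14(a-2\lambda)^2=\frac12(a-\lambda)^2+\frac12\lambda^2$, induction gives
\[
V^{0,i}_t=\tfrac14z_i^2+(T-t)\lambda^2+\text{const},\qquad M_t=K^i_t=I,\qquad\mu^i_t=\lambda,\qquad g^i_t\cdot x=\lambda x^j.
\]
So the game is regular. The coordinate $\lambda$ never changes, and we treat it as a parameter.

At time $t=T-k$, call agent $1$ active if $k$ is odd and agent $2$ active if $k$ is even. Let $i$ be the active agent, $j$ the other agent, and $y=y_i$. Let $\Gamma$ denote convolution with the standard normal density. We claim that
\[
u^i_t=v_k(y+x^i),\qquad u^j_t=\tilde v_k(y+x^i)
\]
for functions $v_k,\tilde v_k$ of one variable. For $k=1$ this holds with $v_1=-\varepsilon\Gamma e^{-y^2}$ and $\tilde v_1=0$. Given this form, agent $j$ must play $\nu^j$, and agent $i$ must play
\[
\nu^i(x^i)\exp\big(-v_k(y+x^i)-\phi_k(y)\big),\qquad\phi_k=\log\Gamma e^{-v_k}.
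\]
Thus $m^j=0$ and $m^i=\phi_k'(y)$, and $U^i_t,U^j_t$ are functions of $y$. By the dynamics, the form persists with
\[
v_{k+1}=\Gamma U^j_t,\qquad\tilde v_{k+1}=\Gamma U^i_t.
\]
This proves the claim and uniqueness. Existence follows from Theorem~\ref{thm:exist}.

\emph{The induction hypothesis.} Define $E_k$ by~\eqref{eq:Ek} with $\lambda$ in place of $\rho$. Put $L_k=1+\sqrt{E_k}$ and $\chi_k(y)=(1+|y|/L_k)^{-2^{1-k}}$. For $\lambda_0\ge1$, the $E_k$ are nondecreasing and
\begin{equation}\label{eq:L}
\tfrac12\psi(E_k)\le\frac{E_k}{L_k}\le\psi(E_k),\qquad
\frac{L_k}\lambda\le\frac1\lambda+\Big(\frac\varepsilon{\lambda^2}\Big)^{2^{-k}}.
\end{equation}
By increasing $\lambda_0$, we can therefore make all the ratios $L_k/\lambda$ as small as needed. Also
\begin{equation}\label{eq:peetre}
\chi_k(y+x)\le\chi_k(y)(1+|x|/L_k),
\end{equation}
and hence $\Gamma\chi_k\le2\chi_k$. We prove by induction on $k<T$ that
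\begin{equation}\label{eq:well}
|v_k|+|\tilde v_k|\le CE_k\chi_k,\qquad
\inf\Gamma^\tau v_k\le-cE_k\quad\text{for }\tau=0,\dots,2(T-k).
\end{equation}
For $k=1$ the first bound is clear, and $\Gamma^\tau v_1(0)=-\varepsilon(2\tau+3)^{-1/2}$.

\emph{From a well to a shift of the mean.} Assume~\eqref{eq:well}. By~\eqref{eq:peetre},
\[
|u^i_t|+|u^j_t|\le\hat E\,(1+|x|/L_k),\qquad\hat E=CE_k\chi_k(y).
\]
We have $\hat E|x|/L_k\le\eta|x|^2+\hat E^2/(4\eta L_k^2)$ and $\hat E\le CL_k^2$. So Lemma~\ref{lem:stage}(c) applies with $E=C\hat E$. Note that $\phi_k=-\Ex_\pi u^i-\KL(\pi\|\nu)$, and that $\psi(\chi E)\le\sqrt\chi\,\psi(E)$ for $0\le\chi\le1$. The lemma therefore gives
\begin{equation}\label{eq:local}
|\phi_k|+|U^i_t|+|U^j_t-\lambda\phi_k'|\le CE_k\chi_k,\qquad
|\phi_k'|\le C\psi(E_k)\sqrt{\chi_k}.
\end{equation}

Fix $0\le\tau<2(T-k)$ and let $f=\Gamma^\tau\phi_k$. Jensen's inequality gives $f\ge-\Gamma^{\tau+1}v_k$. So $f(y_0)\ge c_1E_k$ for some $y_0$ and a constant $c_1>0$. By~\eqref{eq:local}, $|f|\le CE_k\chi_k$. Hence there is a constant $C_3$ such that $|f(y)|\le c_1E_k/2$ for $|y|\ge C_3L_k$. In particular $|y_0|<C_3L_k$. The mean value theorem on $[y_0,C_3L_k]$ and~\eqref{eq:L} give a point $y_*$, depending on $\tau$, with
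\begin{equation}\label{eq:slope}
|y_*|\le C_3L_k,\qquad(\Gamma^\tau\phi_k)'(y_*)\le-\frac{c_1E_k}{4C_3L_k}\le-c\,\psi(E_k).
\end{equation}

\emph{From the shift to a deeper well.} Let $k+1<T$. We have $\chi_k\le\sqrt{\chi_k}\le\chi_{k+1}$ and $E_k\le\lambda\psi(E_k)=E_{k+1}$. So~\eqref{eq:local} gives the first bound in~\eqref{eq:well} for $k+1$. For $\tau\le2(T-k-1)$, apply~\eqref{eq:slope} with $\tau+1$. Since $\Gamma$ commutes with differentiation of $\phi_k$, \eqref{eq:local} and~\eqref{eq:L} give
\[
\inf\Gamma^\tau v_{k+1}=\inf\Gamma^{\tau+1}U^j_t\le-c\lambda\psi(E_k)+CE_k\le-\Big(c-C\frac{L_k}\lambda\Big)E_{k+1}.
\]
For large $\lambda_0$ this is at most $-cE_{k+1}/2$. The induction is complete, and it imposes only finitely many conditions on $\lambda_0$.

Finally, take $\tau=0$ in~\eqref{eq:slope}. Let $s$ have $y_i=y_*$, last coordinate $\lambda$, and all other coordinates zero. For large $\lambda_0$ we have $\lambda\le|s|\le2\lambda$, so $\lambda\le\rho(s)\le C\lambda$. At this state,
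\[
|m|=|\phi_k'(y_*)|\ge c\,\psi(E_k)=c\,\Delta_k(\varepsilon,\lambda)\ge c'\Delta_k(\varepsilon,\rho(s)),
\]
where the last step follows from the formula in~\eqref{eq:Delta}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{mws} N. Mehr, M. Wang, and M. Schwager, ``Maximum-entropy multi-agent dynamic games: Forward and inverse solutions,'' arXiv:2110.01027, 2021.
\bibitem{mp} R. D. McKelvey and T. R. Palfrey, ``Quantal response equilibria for extensive form games,'' \emph{Experimental Economics}, vol.~1, 1998.
\bibitem{ziebart} B. D. Ziebart, J. A. Bagnell, and A. K. Dey, ``Modeling interaction via the principle of maximum causal entropy,'' in \emph{Proc. ICML}, 2010.
\bibitem{bo} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd~ed. SIAM, 1999.
\bibitem{zaman} M. A. uz Zaman, S. Aggarwal, M. Bastopcu, and T. Ba\c{s}ar, ``Policy optimization finds Nash equilibrium in regularized general-sum LQ games,'' arXiv:2404.00045, 2024.
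\bibitem{lidard} J. Lidard et al., ``Blending data-driven priors in dynamic games,'' in \emph{Robotics: Science and Systems}, 2024.
\bibitem{so} O. So, K. Stachowicz, and E. A. Theodorou, ``Multimodal maximum entropy dynamic games,'' arXiv:2201.12925, 2022.
\bibitem{ilq} D. Fridovich-Keil, E. Ratner, L. Peters, A. D. Dragan, and C. J. Tomlin, ``Efficient iterative linear-quadratic approximations for nonlinear multi-player general-sum differential games,'' in \emph{Proc. ICRA}, 2020.
\bibitem{liu} T. Liu, Y. Niu, J. Zeng, S. Li, and J. Xu, ``A forward-inverse dynamic game framework for enhanced multi-agent trajectory planning,'' arXiv:2608.01636, 2026.
\bibitem{domingo} C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna, ``A mean-field analysis of two-player zero-sum games,'' arXiv:2002.06277, 2020.
\bibitem{conforti} G. Conforti, A. Kazeykina, and Z. Ren, ``Game on random environment, mean-field Langevin system, and neural networks,'' \emph{Math. Oper. Res.}, vol.~48, 2023.
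\bibitem{rieder} U. Rieder, ``Equilibrium plans for non-zero-sum Markov games,'' in \emph{Game Theory and Related Topics}. North-Holland, 1979.
\bibitem{mr} J. A. Mavroforas and F. Roosta, ``Equilibrium learning in unbounded stochastic games with Gaussian transitions,'' arXiv:2610.16149, 2026.
\bibitem{bn} A. Bressan and K. T. Nguyen, ``Stability of feedback solutions for infinite horizon noncooperative differential games,'' \emph{Dyn. Games Appl.}, vol.~8, pp.~42--78, 2018.
\bibitem{bs} A. Bressan and W. Shen, ``Semi-cooperative strategies for differential games,'' \emph{Int. J. Game Theory}, vol.~32, 2004.
\bibitem{laine} F. Laine, D. Fridovich-Keil, C.-Y. Chiu, and C. Tomlin, ``The computation of approximate generalized feedback Nash equilibria,'' \emph{SIAM J. Optim.}, vol.~33, 2023.
\bibitem{ll} E. M. Landesman and A. C. Lazer, ``Nonlinear perturbations of linear elliptic boundary value problems at resonance,'' \emph{J. Math. Mech.}, vol.~19, 1970.
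\bibitem{tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{ab} C. D. Aliprantis and K. C. Border, \emph{Infinite Dimensional Analysis}, 3rd~ed. Springer, 2006.
\end{thebibliography}

\end{document}
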